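# Sibling wells: Estimating founder-level outcomes from aggregate counts without a reference

Claude

*Autonomous unpublished manuscript*

## Abstract

A large count in a culture can come from many ordinary founders or from one exceptional founder. Wang's Pachinko framework separates seeding from founder response by adding a calibrated reference measurement. We ask whether dividing the starting material can do the same, and how many parts are needed. We assume independent founders with a common outcome law, independent allocation to wells and a known mean founder number. Two dilutions then identify the outcome law, by an argument from duration analysis.

Our main result determines, up to constants, the minimax error for the founder success probability from $n$ batches, over all sequentially chosen dilution and splitting fractions. It assumes that this probability is bounded away from zero and one, and that founder number has a bounded moment of some order above two. Let the outcome of one founder have a bounded moment of order $\beta\ge0$. With one well per batch, the rate $n^{-1/2}$ is attainable exactly when $\beta>2$. With two wells it is attainable exactly when $\beta\ge1$; otherwise the rate is $\sqrt{\log n/n}$. With three wells it is attainable without any moment condition on outcomes. The estimators are explicit. The results are asymptotic and have not been tested experimentally.

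## 1. Was it one founder or many?

Picture two experiments, each averaging five founders per culture. In the first, founder number is Poisson. Half the founders establish, and each established founder has two daughters that independently become target cells with probability 0.4. In the second, a Poisson number of cell pairs is collected and dissociated, and each founder yields one target cell with probability 0.4.

The two experiments have exactly the same distribution of target counts. Yet a founder succeeds with probability 32% in the first and 40% in the second. Against a sham value of 36%, they support opposite conclusions.

The first experiment is the operation arm in the running example of Wang [1]. Wang resolves such ambiguities with a reference whose conditional mean is proportional to seeding intensity or to actual founder number. That paper also shows that a mismatched reference can seriously bias a contrast, and cautions that a second dilution need not be a valid reference. We ask whether dilution or splitting can make the reference unnecessary, and what this costs in precision.

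Several traditions bear on the question. Luria and Delbrück showed that culture totals can be dominated by rare, very large clones, called jackpots [2]. Limiting-dilution analysis estimates a founder frequency under a specified seeding law [3]. Decompounding recovers the summand distribution of a random sum when the law of the number of summands is Poisson or otherwise known [4,5].

The closest mathematics comes from duration analysis, where an unobserved multiplier of the hazard plays the part of seeding. Two groups identify that model when the multiplier has a finite mean [6,7], and repeated observations on one individual give another route [8]. Slow convergence is a familiar obstacle there [9–11], although $n^{-1/2}$ rates are available for suitable parametric hazards [12]. We borrow the identification argument. The new results concern counts: how jackpot size and the number of wells sharing a batch together determine the attainable precision.

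## 2. Batches, wells and founders

A *batch* is an independently prepared collection of $F$ founders. Its seeding law has an unknown generating function $G(z)=\mathbb E[z^F]$. As in [1], the mean $m=\mathbb E[F]$ is calibrated separately. Founders produce independent outcome counts $V$ with a common generating function $\phi$, which does not depend on $F$ or on dilution. The target is the founder success probability $p=1-\phi(0)$.

Before growth, a batch is dispensed into $r$ *sibling wells*. Each founder independently enters well $i$ with probability $q_i$, and is otherwise discarded. Only the aggregate counts $Y_1,\dots,Y_r$ are recorded. An ordinary dilution experiment has $r=1$, with a fraction that may change between batches.

Write
$$u(s)=1-\phi(s),\qquad x(v)=1-G(1-v).$$
Thus $u$ describes founder response, with $u(0)=p$, and $x$ describes seeding, with $x'(0)=m$. Conditioning on $F$ gives
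$$\mathbb E\Big[\prod_i s_i^{Y_i}\Big]=1-x\Big(\sum_i q_i\,u(s_i)\Big).\tag{1}$$

## 3. Recovering outcomes from two dilutions

Let $Y$ be an undiluted count and $Y'$ a count at fraction $d\in(0,1)$. Two curves are observable:
$$A(s)=\mathbb E[1-s^{Y}]=x(u(s)),\qquad B(s)=\mathbb E[1-s^{Y'}]=x(d\,u(s)).$$
Starting at $s_0=s$, define a *ladder* of points by $A(s_{j+1})=B(s_j)$. If $p>0$, then
$$1-\phi(s)=\frac1m\lim_{j\to\infty}d^{-j}A(s_j).\tag{2}$$

### 3.1 Why the ladder works

Both curves contain the same unknown increasing function $x$. Equating them cancels it, so that $u(s_{j+1})=d\,u(s_j)$. Each step therefore imitates one further dilution. After many steps, only the known slope of $x$ at zero matters.

This is Koenigs' linearization [13], and is essentially the identification argument for mixed proportional hazards [6,7]. Washburn and Simons recently used the same device with an unknown ratio in a noise-free inverse problem [14]. Table 1 applies it to the opening example.

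**Table 1.** Population values of $2^jA(s_j)/m$, with $d=1/2$ and $s_0=0$.

| Experiment | $j=0$ | $j=1$ | $j=2$ | $j=4$ | $j=6$ | Limit |
|---|---|---|---|---|---|---|
| Poisson founders | 0.160 | 0.220 | 0.264 | 0.305 | 0.316 | 0.32 |
| Dissociated pairs | 0.160 | 0.237 | 0.302 | 0.372 | 0.393 | 0.40 |

### 3.2 From the identity to an estimator

Replace the curves by sample averages $\hat A,\hat B$, and set
$$\hat s_0=0,\qquad \hat s_{j+1}=\min\{s\in[\hat s_j,1]:\hat A(s)\le\hat B(\hat s_j)\}.\tag{3}$$
Let $\hat d$ be the diluted sample mean divided by the undiluted sample mean. Define
$$\hat p=\frac1m\lim_{j\to\infty}\hat d^{\,-j}\hat A(\hat s_j).\tag{4}$$

Suppose that $0<p<1$ and that $F$ and $V$ have finite moments of some order above two. Then this estimator is asymptotically normal at the usual square-root rate (Appendix B). It has no tuning parameter and does not use the value of $d$. The estimated ratio should be used even when $d$ is known, because it cancels the error that would otherwise accumulate at every step.

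## 4. A jackpot lands in only one well

High steps of the ladder depend on the largest counts. When jackpots are common, such counts are ambiguous: they may reflect one productive founder or a crowded batch. Sibling wells distinguish these explanations. A crowded batch tends to raise all its wells, whereas one founder can raise only one.

There is a direct way to use this within [1]. When $\mathbb E[V]<\infty$, differentiating (1) shows that a sibling count can serve as the reference in Wang's linear identity. That estimator uses the sample mean of the sibling count, however, and so remains exposed to jackpots. We use bounded functions of the counts instead.

Divide each batch equally among $r=2$ or $3$ wells. The counts $Y_1+Y_2$ and $Y_1$ supply a ladder with $d=1/2$ and $s_0=0$. Put $I_{ij}=1-s_j^{Y_i}$ and
$$W_2=I_{10}+\sum_{j=1}^J2^{j-1}I_{1j}I_{2j},\tag{5}$$
$$W_3=I_{10}+\tfrac12I_{10}I_{20}+\sum_{j=1}^J2^{j-1}I_{1j}I_{2j}\big(I_{3j}+\tfrac12I_{3,j-1}\big).\tag{6}$$
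The expectations telescope, and $(r/m)\,\mathbb E[W_r]\to p$ as $J\to\infty$.

A rough calculation suggests why the number of wells matters. At step $j$, a coincidence in $r$ wells has probability about $2^{-rj}$ and receives weight $2^j$. Its contribution to the variance is about $2^{(2-r)j}$. These contributions grow for one well, stay constant for two and are summable for three. Appendix C gives the proof for split batches.

## 5. How many wells are enough?

Suppose that $p$ is bounded away from zero and one, that $\mathbb E[F^a]\le M_F$ for some $a>2$, and that $\mathbb E[V^\beta]\le M_V$. The case $\beta=0$ imposes no moment condition on outcomes. We take $M_V\ge2$ and $M_F$ larger than its value under Poisson seeding.

The investigator may choose the fractions for each batch after seeing all earlier counts. Table 2 gives the smallest achievable worst-case value of $\mathbb E|\hat p-p|$. The formal statement is Proposition 2.

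**Table 2.** Minimax error from $n$ batches. Each entry is both an upper and a lower bound, up to constants.

| Outcome moment | One well | Two wells | Three or more wells |
|---|---|---|---|
| $0\le\beta<1$ | $n^{-(a-1)/(2a-1)}$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| $\beta=1$ | $(n\log n)^{-(a-1)/(2a-1)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<\beta<2$ | $n^{-(a-1)/(2a-\beta)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\beta=2$ | $n^{-1/2}\log n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\beta>2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Three equal wells thus achieve the same order of error as tracking every lineage, however heavy the jackpot tail. This covers the Luria–Delbrück clone-size law, which has infinite mean.

Sequential design never improves the order. Equal splitting attains the two-well and three-well rates. The fractions $1$ and $1/2$ attain every one-well rate with $\beta\ne1$. At $\beta=1$ our estimator uses a longer, prespecified dilution series.

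## 6. How to use sibling wells in an experiment

Prepare independent batches, dissociate them and divide them before growth. Record which wells are siblings, and retain the wells with zero counts. If nothing is known about the outcome tail, use three wells. Build the ladder from half the batches and average (6) over the other half.

An intervention contrast is the difference of two such estimates, and the arms may have different seeding laws. Joint outcomes follow by treating each channel and their sum as targets and applying inclusion–exclusion, as in [1].

Three assumptions need experimental support. Founder response must not change with density. Founders must be allocated independently, so cells that remain attached act as a single founder. Finally, $m$ must be accurate, since each estimator is $1/m$ times a statistic of the counts.

## 7. What is established, and what remains open

Under the stated assumptions, splitting can replace the reference without loss in convergence rate. Table 2 gives the exact loss from using too few wells. Table 3 places this result beside earlier work.

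**Table 3.** Relationship to earlier results.

| Earlier work | Established there | Added here |
|---|---|---|
| Pachinko [1] | Recovery under unknown seeding, using a reference | Recovery and optimal rates without a reference |
| Limiting dilution and decompounding [3–5] | Estimation under a specified seeding law | Unknown seeding law, not necessarily mixed Poisson |
| Duration-model identification [6–8] | Identification from two groups or repeated observations | Distinct minimax rates for one, two and three wells |
| Duration-model rates [9–12] | Exponents of the form in the top-left entry of Table 2, for other parameters; $n^{-1/2}$ for suitable parametric hazards | Dependence on outcome moments; $n^{-1/2}$ with both laws nonparametric; lower bounds over all dispensing fractions |

We have not determined optimal constants or finite-sample performance. For $\beta\le2$, the one-well estimators use the values of $a$ and $\beta$. Competition between founders remains outside the model.

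**Data and code availability.** No data or simulations were used. All numerical values are calculated from the stated models.

## Appendix A. Ladder recovery: formal assumptions and proofs

Batches are independent. Within a batch, outcomes are independent and identically distributed on $\mathbb N_0$, and so are the founders' well assignments on their finite range. The outcomes, the assignments and $F$ are mutually independent. We assume $0<m<\infty$ and use $0^0=1$.

**Proposition 1 (Identification from two dilutions).** *If $p>0$ and $0<d<1$, the ladder is well defined for every $s\in[0,1]$, and (2) holds. The laws of $Y$ and $Y'$, together with $m$, determine $d$, $\phi$ and $G$.*

*Proof.* The function $x$ is continuous and strictly increasing, with $x(v)/v\to m$ as $v\downarrow0$. The function $u$ decreases continuously and strictly from $p$ to zero. Hence the ladder equation has a unique solution, and $u(s_j)=d^ju(s)$. It follows that $d^{-j}A(s_j)\to m\,u(s)$. Also $B(s)/A(s)\to d$ as $s\uparrow1$. Once $u$ is known, $A$ determines $G$ on $[1-p,1]$, and therefore everywhere. ∎

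Fix $m>0$, $a>2$, $\beta\ge0$, $0<p_-<p_+<1$ and $M_V\ge2$. Fix $M_F$ strictly greater than the $a$th moment of the Poisson law with mean $m$. Let $\mathcal P$ consist of all pairs $(G,\phi)$ satisfying
$$\mathbb E[F]=m,\qquad \mathbb E[F^a]\le M_F,\qquad p_-\le p\le p_+,\qquad \mathbb E[V^\beta]\le M_V.$$
An $r$-well design chooses, for each batch, fractions $q_i\ge0$ with $\sum_{i\le r}q_i\le1$. The choice may be randomized and may depend on earlier observations. Define
$$R_r(n)=\inf_{\text{designs}}\ \inf_{\hat p}\ \sup_{\mathcal P}\ \mathbb E|\hat p-p|.$$

**Proposition 2 (Minimax rates).** *For every $r\ge1$ and all sufficiently large $n$, the ratio of $R_r(n)$ to the corresponding entry of Table 2 lies between two positive constants that depend only on the parameters of $\mathcal P$.*

Appendices B and C prove the upper bounds, and Appendix D proves the lower bounds. Throughout, $c$ and $C$ denote positive constants of this kind. Every estimator is finally clipped to $[0,1]$.

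### A.1 Elementary bounds

Jensen's inequality under the size-biased law of $F$ gives, for $0\le v\le p$,
$$m\ge x'(v)=\mathbb E[F(1-v)^{F-1}]\ge m(1-p_+)^{\mathbb E[F(F-1)]/m}\ge c_0>0.\tag{A.1}$$
We also have
$$|x''|\le C\ \text{ on }[0,1],\qquad u(s)\ge p(1-s).\tag{A.2}$$

Set $b=\min\{2,\max(1,\beta)\}$. Any well count, or sum of sibling counts, satisfies
$$\mathbb E[(1-s^Y)^2]\le C\,u(s)^b.\tag{A.3}$$
For $b=1$, bound the left side by $\mathbb E[1-s^Y]\le m\,u(s)$. For $b>1$, use $(1-s^Y)^2\le(1-s)^bY^b$, Minkowski's bound $\mathbb E[Y^b]\le\mathbb E[F^b]\,\mathbb E[V^b]$, and (A.2).

### A.2 Accuracy of the empirical ladder

We use one standard maximal inequality. Let $\mathbb P_N$ denote an average over $N$ independent, identically distributed observations. If a pointwise separable family of functions is totally ordered and has envelope $f_*$, then
$$\big\|\sup_f|(\mathbb P_N-\mathbb E)f|\big\|_2\le C\|f_*\|_2/\sqrt N,$$
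with a universal constant. This follows from [15, Theorems 2.6.7 and 2.14.1], because nested subgraphs cannot shatter two points.

Let $q\in\{2/3,1\}$, $A=x(qu)$ and $B=x(qu/2)$. Suppose that $\hat A$ and $\hat B$ each use $N$ independent batches, possibly the same ones. With $\hat s_j$ given by (3), put
$$\hat u_j=u(\hat s_j),\qquad \xi_j=\sup|\hat A-A|+\sup|\hat B-B|,\qquad \Xi_j=\sum_{i=0}^j2^i\xi_i.$$
Both suprema defining $\xi_j$ are over $\{s:u(s)\le2^{1-j}p\}$.

**Proposition 3 (Error along the ladder).** *Uniformly over $\mathcal P$, we have $\|\xi_j\|_2\le C2^{-jb/2}/\sqrt N$. On the event $\mathcal E_J=\{\Xi_J<c_0qp_-/4\}$,*
$$|2^j\hat u_j-p|\le\frac{2\,\Xi_j}{c_0q}\le\frac p2,\qquad 1-\hat s_j\le2^{1-j}\qquad(0\le j\le J).\tag{A.4}$$

*Proof.* The functions $y\mapsto1-s^y$ are ordered in $s$. The first claim follows from the maximal inequality and (A.3).

For the second, use induction, starting from $\hat u_0=p$. If the bound on $\hat u_j$ holds, then
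$$A(\hat s_j)-B(\hat s_j)\ge c_0q\hat u_j/2\ge c_0qp\,2^{-j}/4>\xi_j.$$
Thus $\hat A(\hat s_j)>\hat B(\hat s_j)$, and continuity gives $\hat A(\hat s_{j+1})=\hat B(\hat s_j)$. Both points belong to the set defining $\xi_j$. By (A.1),
$$c_0q\,|\hat u_{j+1}-\hat u_j/2|\le|A(\hat s_{j+1})-B(\hat s_j)|\le\xi_j.$$
Multiplying by $2^{j+1}$ and summing over the steps taken so far gives the bound on $\hat u_{j+1}$. The bound on $1-\hat s_j$ follows from (A.2). ∎

## Appendix B. Estimation with one well per batch

### B.1 More than two outcome moments

Set the estimator (4) to zero if its limit is undefined. Let $\lambda(v)=x(v)/\{vx'(v)\}$ and $\lambda_j=\lambda(d^{j+1}p)$. For the population ladder starting at zero, define
$$\chi_A(y)=\frac y{\mathbb E Y}-\sum_{j\ge0}\Big\{\lambda_j\frac{1-s_{j+1}^{\,y}}{A(s_{j+1})}-\frac y{\mathbb E Y}\Big\},\qquad
\chi_B(y)=\sum_{j\ge0}\Big\{\lambda_j\frac{1-s_j^{\,y}}{B(s_j)}-\frac y{\mathbb E Y'}\Big\}.$$

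**Proposition 4 (Square-root rate and normal limit).** *Let $\beta>2$ and fix $d\in(0,1)$. With $N$ independent batches at each dilution, $\sup_{\mathcal P}\mathbb E|\hat p-p|\le C/\sqrt N$, where $C$ may depend on $d$. At each model in $\mathcal P$, $\sqrt N(\hat p-p)$ converges to a centered normal law with variance*
$$p^2\{\operatorname{Var}\chi_A(Y)+\operatorname{Var}\chi_B(Y')\}.$$

*Proof.* Choose $\gamma\in(0,1]$ with $2+2\gamma\le\min(a,\beta)$, so that $\mathbb E[Y^{2+2\gamma}]\le C$. Let $h_s(y)=\sum_{0\le i<y}s^i$. Then $1-s^y=(1-s)h_s(y)$ and
$$0\le\partial_sh_s(y)\le\min\{y^2,(1-s)^{-2}\}\le y^{1+\gamma}(1-s)^{\gamma-1}.\tag{B.1}$$
For each sample, put $\varepsilon(s)=(\mathbb P_N-\mathbb E)h_s$. Let $\Delta$ be the sum, over the two samples, of
$$|\varepsilon(1)|+\int_0^1(1-s)^{-\gamma/2}|\varepsilon'(s)|\,ds.$$
By (B.1), $\mathbb E\Delta\le C/\sqrt N$. Moreover $|\varepsilon(s)|\le\Delta$ and $|\varepsilon(s)-\varepsilon(1)|\le(1-s)^{\gamma/2}\Delta$. In each sample, $\mathbb Eh_s\ge\mathbb Eh_0\ge c$ and $|\mathbb Eh_s-\mathbb Eh_1|\le C(1-s)^\gamma$.

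Work on the event that $\Delta$ is below a sufficiently small constant. Its complement has probability at most $C/\sqrt N$. The functions $\rho_A=\log(\hat A/A)$ and $\rho_B=\log(\hat B/B)$ have the form $\log\{1+\varepsilon(s)/\mathbb Eh_s\}$. Each therefore extends continuously to $s=1$ and satisfies
$$|\rho(s)|\le C\Delta,\qquad|\rho(s)-\rho(1)|\le C(1-s)^{\gamma/2}\Delta.\tag{B.2}$$

By (A.1), $B/A\le1-c_0(1-d)/m$. Hence $0<\hat B/\hat A\le\tau$ on $[0,1)$ for a constant $\tau<1$. It follows that $\hat s_j<1$ and
$$\hat A(\hat s_{j+1})=\hat B(\hat s_j)\le\tau\hat A(\hat s_j).$$
Consequently $\hat u_j$ and $1-\hat s_j$ are at most $C\tau^j$.

Apply the mean value theorem to $\log v$ as a function of $\log x(v)$. For some $\tilde v_j$ between $\hat u_{j+1}$ and $d\hat u_j$,
$$\log\frac{\hat u_{j+1}}{d\hat u_j}=\lambda(\tilde v_j)\{\rho_B(\hat s_j)-\rho_A(\hat s_{j+1})\}.\tag{B.3}$$
Also $\log(\hat d/d)=\rho_B(1)-\rho_A(1)$, and $\hat A(\hat s_j)/(m\hat u_j)\to e^{\rho_A(1)}$. Summing (B.3) gives, before clipping,
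$$\log\frac{\hat p}{p}=\rho_A(1)+\sum_{j\ge0}\Big[\lambda(\tilde v_j)\{\rho_B(\hat s_j)-\rho_A(\hat s_{j+1})\}-\rho_B(1)+\rho_A(1)\Big].\tag{B.4}$$
Equations (A.1) and (A.2) give $\lambda(v)=1+O(v)$. By (B.2), the $j$th summand has absolute value at most $C\tau^{j\gamma/2}\Delta$. Thus the limit in (4) exists and $|\log(\hat p/p)|\le C\Delta$. This proves the risk bound.

For the normal limit, fix $j$. Equation (B.3) gives $\hat s_j\to s_j$ and $\tilde v_j\to d^{j+1}p$ in probability. By (B.1), the expected oscillation of $\sqrt N\varepsilon$ over an interval of length $\eta$ around $s_j$ is $O(\eta)$, uniformly in $N$. Hence
$$\sqrt N\rho(\hat s_j)=\sqrt N\varepsilon(s_j)/\mathbb Eh_{s_j}+o_P(1).$$
The geometric bound allows this substitution term by term in (B.4). The series defining $\chi_A,\chi_B$ converge in $L^2$, again by (B.1). We obtain
$$\sqrt N\log(\hat p/p)=\sqrt N(\mathbb P_N-\mathbb E)\chi_A(Y)+\sqrt N(\mathbb P_N-\mathbb E)\chi_B(Y')+o_P(1).$$
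The central limit theorem and the delta method finish the proof. ∎

### B.2 At most two outcome moments

Here we stop the ladder and remove the leading bias by Richardson extrapolation. Let $\ell=\lceil a\rceil-2$, and define weights by
$$\sum_{i=0}^\ell w_iz^i=\prod_{k=1}^\ell\frac{z-2^{-k}}{1-2^{-k}}.$$
Expand $1-(1-v)^F$ through degree $\ell+1$. By the Bonferroni inequalities, the remainder has absolute value at most
$$\min\{(Fv)^{\ell+2},\,2(Fv)^{\ell+1}\}\le2(Fv)^a.$$
The weights sum to one and cancel the terms of degrees $2,\dots,\ell+1$. Therefore
$$\Big|\sum_{i=0}^\ell w_i2^{J+i}x(2^{-J-i}p)-mp\Big|\le C2^{-J(a-1)}.\tag{B.5}$$

**The case $\beta\ne1$.** Use $\lfloor n/2\rfloor$ batches at each of the fractions $1$ and $1/2$, and set
$$\hat p=\frac1m\sum_{i=0}^\ell w_i2^{J+i}\hat A(\hat s_{J+i}).$$
On $\mathcal E_{J+\ell}$, Proposition 3 gives, for $j\le J+\ell$,
$$2^j|\hat A(\hat s_j)-x(2^{-j}p)|\le2^j\xi_j+m|2^j\hat u_j-p|\le C\,\Xi_j.$$
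The complementary event has probability at most $C\,\mathbb E\Xi_{J+\ell}$. Thus
$$\mathbb E|\hat p-p|\le C2^{-J(a-1)}+\frac C{\sqrt n}\sum_{j\le J+\ell}2^{j(1-b/2)}.$$
Choose $2^J\asymp n^{1/(2a-b)}$. The bound is of order $n^{-(a-1)/(2a-b)}$ when $b<2$, and $n^{-1/2}\log n$ when $b=2$.

**The case $\beta=1$.** Let $J'=\lfloor J/2\rfloor$. Use half the batches, at fractions $1$ and $1/2$, to build the ladder through step $J'$. Divide the remaining batches equally among the pairs $(j,i)$ with $0\le j\le J'$ and $0\le i\le\ell$. For the pair $(j,i)$, use the fraction $q_{ji}=2^{j-J-i}$, and let $\hat x_{ji}$ be the sample mean of $1-\hat s_j^{\,Y}$. Set
$$\hat p=\frac1{m(J'+1)}\sum_{j,i}w_i2^{J+i}\hat x_{ji}.$$

Condition on the first half of the batches and work on $\mathcal E_{J'}$. The mean of $\hat x_{ji}$ is $x(q_{ji}\hat u_j)$. By (A.4) and (B.5), the bias of $\hat p$ is at most $C(2^{-J(a-1)}+\Xi_{J'})$.

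The quantity $1-s^Y$ is at most the sum of $1-s^V$ over the founders in the well. Squaring this sum and using (A.4) gives
$$\mathbb E[(1-\hat s_j^{\,Y})^2]\le C2^{j-J}\,\mathbb E[\min(1,2^{1-j}V)^2]+C4^{-J}.$$
Splitting a geometric sum where the minimum switches shows that $\sum_{j\ge0}2^j\min(1,2^{1-j}V)^2\le CV$. There are of order $n/J$ batches per pair, so the conditional variance of $\hat p$ is at most $C2^J/(Jn)$.

Both $\mathbb E\Xi_{J'}$ and the probability that $\mathcal E_{J'}$ fails are at most $C2^{J/4}/\sqrt n$. Hence
$$\mathbb E|\hat p-p|\le C2^{-J(a-1)}+C\sqrt{2^J/(Jn)}.$$
Taking $2^J\asymp(n\log n)^{1/(2a-1)}$ gives the remaining one-well upper bound.

## Appendix C. Estimation with sibling wells

Let $r\in\{2,3\}$ and $q_i=1/r$. Designs with more wells can leave the extra wells unused.

### C.1 The telescoping identities

For $t_i=u(s_i)/r$, equation (1) gives
$$\mathbb E\prod_{i=1}^r(1-s_i^{Y_i})=D_r(t_1,\dots,t_r):=\sum_{\varnothing\ne S\subseteq\{1,\dots,r\}}(-1)^{|S|-1}x\Big(\sum_{i\in S}t_i\Big).$$
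Suppose that each founder independently receives color $i$ with probability $t_i$. Then $D_r$ is the probability that all $r$ colors appear. On $[0,1/r]^r$, a union bound and (A.2) respectively give
$$D_r\le\mathbb E\min\Big\{1,F^r\prod_it_i\Big\},\qquad|\partial D_r/\partial t_k|\le C\max_it_i.\tag{C.1}$$
For the second bound, each partial derivative consists of one or two differences of values of $x'$.

Let $Q(v)=2x(v)-x(2v)/2$. Direct expansion shows that
$$D_2(v,v)=2x(v)-x(2v),\qquad x(v)+\tfrac12D_2(v,v)=Q(v),$$
$$D_3(v,v,v)+\tfrac12D_3(v,v,2v)=4x(v)-3x(2v)+\tfrac12x(4v)=2Q(v)-Q(2v).$$
On the population ladder, $u(s_j)/r=v_j:=2^{-j}p/r$. Hence (5) and (6) have means $2^Jx(v_J)$ and $2^JQ(v_J)$. By (A.2), both equal $mp/r+O(2^{-J})$.

### C.2 Bias and variance

Choose $2^J\asymp\sqrt n$. Build the ladder from half the batches, using $Y_1+Y_2$ for $\hat A$ and $Y_1$ for $\hat B$. Let $\hat p$ be $r/m$ times the mean of $W_r$ over the other half, with $\hat s_j$ in place of $s_j$.

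Proposition 3 applies with $q=2/r$. Since $b\ge1$, it gives $\|\Xi_j\|_2\le C2^{j/2}/\sqrt n$. By Chebyshev's inequality, $\mathcal E_J$ fails with probability at most $C2^J/n\le C/\sqrt n$. Condition on the first half and work on $\mathcal E_J$.

The values $\hat v_j=\hat u_j/r$ satisfy $\hat v_j\le2^{-j}$ and $|\hat v_j-v_j|\le C2^{-j}\Xi_j$. By the derivative bound in (C.1), the conditional bias is at most
$$C2^{-J}+C\sum_{j\le J}2^{-j}\Xi_j.$$
The expectation of this bound is at most $C/\sqrt n$.

For the variance, any numbers $z_j\in[0,1]$ satisfy
$$\Big(\sum_j2^jz_j\Big)^2\le2\sum_j2^jz_j\sum_{k\le j}2^k\le4\sum_j4^jz_j.$$
Apply this inequality and (C.1), noting that $I_{3j}\le I_{3,j-1}$. The conditional second moments obey
$$\mathbb E[W_2^2]\le C+C\sum_{j\le J}4^j\,\mathbb E[F^2]\,4^{-j}\le CJ,$$
$$\mathbb E[W_3^2]\le C+C\,\mathbb E\sum_{j\ge0}4^j\min\{1,2F^38^{-j}\}\le C+C\,\mathbb E[F^2].$$
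These prove the rates $\sqrt{\log n/n}$ for two wells and $n^{-1/2}$ for three, for every $\beta\ge0$.

Finally, suppose that $\beta\ge1$. By (A.4), $I_{ij}\le\min(1,2^{1-j}Y_i)$. Thus
$$W_2\le1+\sum_{j\ge1}2^j\min\{1,4^{1-j}Y_1Y_2\}\le1+C\sqrt{Y_1Y_2}.$$
No founder contributes to both wells, so
$$\mathbb E[Y_1Y_2]=\tfrac14\,\mathbb E[F(F-1)]\,(\mathbb EV)^2\le C.$$
Two wells therefore attain $n^{-1/2}$.

## Appendix D. Lower bounds for every design

We use Le Cam's two-point method [16, Chapter 2]. Write $\mathsf H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Suppose that two models in $\mathcal P$ have single-batch distance $\mathsf H^2\le C/n$ for every choice of fractions.

Integrating out batches from last to first shows that the affinity of the full sequential experiments is at least $(1-C/2n)^n$. This is bounded below for large $n$. The overlap of two laws is at least half their squared affinity. Hence $R_r(n)$ is at least a constant times the difference between the two success probabilities.

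Fix $p_0\in(p_-,p_+)$ and put $\theta=mp_0$. Under Poisson seeding and Bernoulli outcomes, all well counts are a randomization of one Poisson variable with mean $mp$. Comparing $p_0$ with $p_0+n^{-1/2}$ gives $R_r(n)\ge cn^{-1/2}$ for all $r$ and $\beta$.

For the slower rates, let $\psi$ be the generating function of a law $(\psi_y)$ on the positive integers, with $\beta$th moment at most 2. Given a nonnegative random variable $\Lambda$, define a model by
$$p=\mathbb E\Lambda/m,\qquad F\mid\Lambda\sim\operatorname{Poisson}(\Lambda/p),\qquad\phi=1-p+p\psi.$$
Given $\Lambda$, its wells are independent, with generating functions $\exp\{-q_i\Lambda(1-\psi)\}$.

This model belongs to $\mathcal P$ whenever $\mathbb E|\Lambda-\theta|^a\le c_1$, for a sufficiently small constant $c_1$. Indeed, if $\Lambda\to\theta$ in $L^a$, then $p\to p_0$ and $\Lambda/p\to m$ in $L^a$. The $a$th moment of a Poisson law is continuous in its mean $h$ and is at most $C(1+h^a)$. Thus $\mathbb E[F^a]$ tends to its value under Poisson seeding.

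Except in Section D.3, we compare $\Lambda\equiv\theta$ with an alternative containing rare crowded batches. Under the alternative, $\Lambda$ has mass $1-\eta$ at $\theta$, and its remaining mass forms a measure $\Pi$ of total mass $\eta\to0$. The success probabilities differ by $m^{-1}\int(z-\theta)\,\Pi(dz)$.

### D.1 One or two wells when $\beta<1$

Take the Sibuya law $\psi(s)=1-(1-s)^\alpha$, with $\beta<\alpha<1$. Its mass above $y\ge1$ is
$$\prod_{i=1}^y(1-\alpha/i)\le e(1-\alpha)y^{-\alpha}.$$
Its $\beta$th moment is therefore at most 2 when $\alpha$ is close enough to one. Fix such an $\alpha$.

Let $S_i$ be independent positive stable variables with $\mathbb E[e^{-tS_i}]=e^{-t^\alpha}$. The density $f$ of $S_i^{-\alpha}$ is the M-Wright function. It is continuous on $[0,\infty)$, has $f(0)=1/\Gamma(1-\alpha)>0$, and decays faster than every exponential [17]. In particular, $f(t)\le Ce^{-t}$.

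Put $T_i=S_i^{-\alpha}/\Lambda$. Given $\Lambda$, a Poisson count with random mean $(q_i/T_i)^{1/\alpha}$ has generating function $\exp\{-q_i\Lambda(1-s)^\alpha\}$. Thus, for every choice of fractions, the well counts are a randomization of $T=(T_1,\dots,T_r)$. It suffices to bound $\mathsf H^2$ for $T$.

Write $|t|=\sum_it_i$. The baseline density $f_0(t)=\prod_i\theta f(\theta t_i)$ is bounded below on a region $|t|\le t_0$, with $t_0>0$. The alternative density is $(1-\eta)f_0+f_\Pi$, where
$$f_\Pi(t)\le C\int z^re^{-z|t|}\,\Pi(dz).$$
Using $(\sqrt{g+h}-\sqrt g)^2\le\min(h,h^2/g)$, we obtain
$$\mathsf H^2\le2\eta^2+C\int_{|t|\le t_0}f_\Pi^2+2\int_{|t|>t_0}f_\Pi.\tag{D.1}$$

For one well, let $\Pi$ put mass $\eta=c_1K^{-a}$ at $K=n^{1/(2a-1)}$. Then
$$\mathsf H^2\le C(\eta^2K+\eta e^{-Kt_0})\le C/n.$$
The success probabilities differ by order $\eta K\asymp n^{-(a-1)/(2a-1)}$.

For two wells, take
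$$\Pi(dz)=\delta z^{-2}\,dz\ \text{ on }[K,K^2],\qquad\delta=(n\log n)^{-1/2},\qquad K=n^{1/(4a)}.$$
Here $\eta\le\delta$ and $\mathbb E|\Lambda-\theta|^a\le\delta K^{2a-2}\to0$. Moreover,
$$f_\Pi(t)\le C\delta\min\{K^2,e^{-K|t|}/|t|\}.$$
Integration over the positive quadrant in (D.1) gives
$$\mathsf H^2\le C\delta^2\log K+C\delta e^{-Kt_0}\le C/n.$$
The success probabilities differ by order $\delta\log K\asymp\sqrt{\log n/n}$.

### D.2 One well when $1\le\beta<2$

We construct an outcome law under which one founder occasionally imitates a whole crowded batch. The construction also applies at $\beta=2$.

For $L\ge1$, let $\kappa(L)=L^{\beta-1}$ if $\beta>1$, and $\kappa(L)=\log(1+L)$ if $\beta=1$. The logarithmic series for $\beta=1$, and comparison with an integral otherwise, give
$$\sum_{i\ge1}i^{\beta-2}\Big(\frac L{1+L}\Big)^i\le C\kappa(L).$$
For $K>1$ and $i\ge1$, define
$$\nu_i=c_2\sum_{L\in\{1,K\}}\frac1{\kappa(L)\,i^2}\Big(\frac L{1+L}\Big)^i.$$
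Choose $c_2$, independently of $K$, so that $\sum_{i\ge1}i^\beta\nu_i\le1/2$. Set $\nu_0=1-\sum_{i\ge1}\nu_i$.

Let $\psi$ describe the number of leaves of the subcritical Galton–Watson tree with offspring law $\nu$. If $\mu_h$ is the $\beta$th moment of the number of leaves through generation $h$, then $\mu_0\le1$, and Minkowski's inequality gives $\mu_{h+1}\le1+\mu_h/2$. Thus $\psi$ has $\beta$th moment at most 2. Conditioning on the first generation also gives
$$\psi_y\ge\sum_{i\ge1}\nu_i\psi_y^{*i},$$
where $\psi^{*i}$ denotes the $i$-fold convolution.

Let $\pi_k(i)=k^i/(1+k)^{i+1}$ be the geometric law with mean $k>0$, and let $g_k=\sum_{i\ge0}\pi_k(i)\psi^{*i}$. Write $\|g\|^2=\sum_{y\ge1}g(y)^2/\psi_y$. For $L\in\{1,K\}$ and $k\le L$, Cauchy–Schwarz at each $y$ yields
$$\|g_k\|^2\le\sum_{i\ge1}\frac{\pi_k(i)^2}{\nu_i}\le\frac{C\kappa(L)}{1+k}\sum_{i\ge1}i^2\pi_k(i)\le C\kappa(L)\,k.\tag{D.2}$$
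The last step uses $\sum_ii^2\pi_k(i)=k+2k^2$.

Now let $\Pi$ be $\eta=cK^{-a}$ times the exponential law with mean $K$. A sufficiently small $c$ keeps the alternative in $\mathcal P$. At fraction $q>0$, a crowded batch has count law $g_{qK}$. The baseline law satisfies $P_0(0)\ge e^{-\theta}$ and $P_0(y)\ge e^{-\theta}q\theta\psi_y$ for $y\ge1$. Bounding $\mathsf H^2$ by the chi-squared divergence and applying (D.2) gives
$$\mathsf H^2\le C\eta^2\big(1+q^{-1}\|g_{qK}\|^2\big)\le CK^{1-2a}\kappa(K).$$
This bound does not depend on $q$.

Take $K=n^{1/(2a-\beta)}$ when $\beta>1$, and $K=(n\log n)^{1/(2a-1)}$ when $\beta=1$. Then $\mathsf H^2\le C/n$. The success probabilities differ by order $K^{1-a}$, as required.

### D.3 One well when $\beta=2$

Use the same construction of $\psi$, with $K=n^{1/(4a)}$, and put $\delta=n^{-1/2}$. We assign the same rare large contributions to seeding in one model and to individual founders in the other.

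In the first model, draw a Poisson process of values $k\in[1,K]$ with intensity $\delta k^{-2}dk$. Let $\Lambda$ be $\theta$ plus an independent exponential variable of mean $k$ for each point. The number of points has mean at most one, so its $a$th moment is at most a constant times its mean. Minkowski's inequality then gives $\mathbb E|\Lambda-\theta|^a\le C\delta K^{a-1}\to0$. The success probability is $p_0+\delta(\log K)/m$.

In the second model, seeding is Poisson with mean $m$, and
$$m\,\mathbb P(V=y)=\theta\psi_y+\delta\int_1^Kg_k(y)\,\frac{dk}{k^2}\qquad(y\ge1).$$
Its success probability lies in $[p_0,p_0+\delta/m]$. For $k\ge1$, the second moment of $g_k$ is at most $6k^2$. Hence $\mathbb E[V^2]\le2p_0+6\delta K/m$, and both models belong to $\mathcal P$ for large $n$.

At fraction $q>0$, both count laws are compound Poisson. Their jump measures on the positive integers are, respectively,
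$$\mu=q\Big\{\theta\psi+\delta\int_q^{qK}g_k\,\frac{dk}{k^2}\Big\},\qquad
\mu'=q\Big\{\theta\psi+\delta\int_1^{K}g_k\,\frac{dk}{k^2}\Big\}.$$
Revealing the number of jumps of each size shows that $\mathsf H^2\le\sum_y(\sqrt{\mu_y}-\sqrt{\mu'_y})^2$. Both measures dominate $q\theta\psi$, and $\int_1^K-\int_q^{qK}=\int_{qK}^K-\int_q^1$. By (D.2), with $\kappa(L)=L$,
$$\mathsf H^2\le\frac{\|\mu-\mu'\|^2}{q\theta}\le Cq\delta^2\Big(\sum_{L\in\{1,K\}}\int_{qL}^L\sqrt{Lk}\,\frac{dk}{k^2}\Big)^2\le C\delta^2=\frac Cn,$$
because each integral is at most $2q^{-1/2}$. The success probabilities differ by order $n^{-1/2}\log n$. This completes the proof of Proposition 2. ∎
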